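# A Linearly Convergent Augmented Lagrangian Method for Block-Structured Integer Programming Without Exact Subproblem Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Pu, Gao and Wen solve block-structured integer programs by an augmented Lagrangian method (ALM) whose subproblems are handled by block coordinate descent (BCD). Their $O(1/\sqrt K)$ rate assumes that BCD always returns a global minimizer, which it need not do. We remove this assumption by letting the penalty decrease. The optimality gap bound then halves in every iteration, for a right-hand side that differs from the given one by an amount independent of the number of blocks. This amount is sharp up to a factor linear in the number of linking constraints. A slower decrease gives linear convergence to an optimal Lagrange multiplier of the unperturbed problem. In both cases one packing step recovers a global optimum. We also replace the data-dependent iteration bound for BCD by a tight bound linear in the dimension, and prove that the original ALM terminates finitely under its original assumption.

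**Index Terms.** Integer programming, augmented Lagrangian method, block coordinate descent, linear convergence

## 1 Introduction

This paper concerns the integer program

$$
f^{\rm IP}=\min\{c^\top x:\ Ax\le b,\ \ x_j\in\mathcal X_j,\ j=1,\dots,p\}. \tag{1}
$$

Here $\mathcal X_j\subseteq\{0,1\}^{n_j}$, $n=\sum_j n_j$, $\mathcal X=\prod_j\mathcal X_j$, and $A=(A_1\ \cdots\ A_p)\neq0$ has $m$ rows. We assume that $A$ and $b$ are integral and that (1) is feasible. The sets $\mathcal X_j$ are accessed only through subproblems in a single block.

Wang et al. [1] introduce the augmented Lagrangian (AL) function and dual function

$$
L(x,\lambda,\rho)=c^\top x+\lambda^\top(Ax-b)+\tfrac\rho2\|(Ax-b)_+\|^2,\qquad d(\lambda,\rho)=\min_{x\in\mathcal X}L(x,\lambda,\rho).
$$

They obtain $x^{k+1}$ by applying BCD to $L(\cdot,\lambda^k,\rho^k)$. With $w^k=Ax^{k+1}-b$, they then set

$$
\lambda^{k+1}=(\lambda^k+\alpha^kw^k)_+,\qquad \rho^{k+1}=\rho^k+\tfrac{\alpha^k}{2}\|w^k_+\|^2. \tag{2}
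$$

Their convergence theory has two parts. For a step size $\tau<1/(2\kappa)$, where $\kappa=\rho\|A\|^2$, proximal linear BCD stops within $\lceil 2C\sqrt n/\kappa+n\rceil$ sweeps, where $C=\max_{\mathcal X}\|\nabla L\|$ [1, Theorem 4.2]. If BCD always returns a global minimizer, then $f^{\rm IP}-\max_{k\le K}d(\lambda^k,\rho^k)=O(1/\sqrt K)$ [1, Theorem 4.3].

The two parts do not combine. BCD finds only a stationary point, and for $\lambda=0$ and large $\rho$, minimizing $L$ globally is the same as solving (1). Example 5.1 shows that the method can stop with an error proportional to $p$. Our aim is a convergence theorem that uses only what BCD delivers.

### 1.1 Related Work

Exact AL duality for mixed-integer programs is developed in [2] and surveyed in [3]. Convergent dual methods for norm penalties, including finite termination results, appear in [4], [5]. They require global, or nearly global, solutions of the AL subproblems. The duals of [6] are exact and decomposable for tree-structured consistency constraints, but may have exponentially many multipliers. Blockwise optimal solutions of integer programs are studied in [7].

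A second line of work starts from the convexified problem. By the Shapley–Folkman lemma, its solutions can be rounded with errors independent of $p$ [8], [9]. The recent first-order methods [10], [11] reach this accuracy at sublinear rates. Exact algorithms combine a linear program with a proximity bound and dynamic programming [12], [13]. These works do not analyze the integer iterates of an ALM with BCD.

We use several earlier ideas. Optimality for a perturbed right-hand side goes back to Everett [14]. Approximate complementary slackness with a geometrically shrinking tolerance is the basis of auction and cost-scaling algorithms for network flows [15], [16]. The ALM for a convex problem is a dual proximal point method [17], which terminates finitely at sharp optima [18]. Lemma 4.1 is a quantitative relative of the perceptron cycling theorem of Block and Levin [19]; see also [20], [21]. To our knowledge, its Lyapunov function, its nearly sharp constant and its application to the ALM are new.

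### 1.2 Contributions

Fix $D\ge1$ and $\gamma\ge1$ such that

$$
\|A_j(x_j-z_j)\|\le D,\qquad c_j^\top(x_j-z_j)\le\gamma\qquad\text{for all }j\text{ and all }x_j,z_j\in\mathcal X_j .
$$

We study an ALM that halves the penalty every $T$ iterations. The constants in (i) and (ii) are those for the classical BCD update.

(i) **Linear convergence without global minimizers.** For $T=1$, the iterate $x^k$ is feasible and $2^{-k}p\gamma$-optimal for a right-hand side within distance
$$\min\{\tfrac32mD^{m+1},\ D\sqrt{3kp}\}$$
of $b$ (Theorem 4.3). For large $D$, the two terms are sharp up to factors $O(m)$ and $O(\sqrt k)$. For integral $c$, one packing step after $O(\log(2p\gamma))$ iterations yields a global optimum of (1) itself (Theorem 4.4).

(ii) **The errors of BCD do not accumulate.** The multipliers stay close to those of the exact ALM for the convexified problem, uniformly in $p$ and $k$ (Theorem 4.2). For $T\ge mD^{2m}$ they converge linearly to an optimal Lagrange multiplier of (1), at a rate independent of $p$, $n$, $b$ and $c$.

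(iii) **A tight bound for BCD.** Under the hypothesis of [1, Theorem 4.2], at most $20n$ sweeps change the iterate, whatever the value of $C$, and $n$ sweeps can be necessary. We also extend the step size range to its sharp limit (Theorem 4.1).

(iv) **Finite termination of (2).** Under the hypothesis of [1, Theorem 4.3], the gap is exactly zero for all large $K$ (Theorem 4.5).

Results (i) and (ii) concern a modified method, which uses the classical AL function and a decreasing penalty. Its BCD iterates alone do not solve (1) exactly. The packing step that does so follows [12], [13], and we do not claim to improve their running times.

### 1.3 Notation and Organization

Norms are Euclidean or spectral unless marked otherwise. We write $f^{\rm IP}(b')$ for the value of (1) with right-hand side $b'$, and $G=\max_{x\in\mathcal X}\|Ax-b\|_1$. Let

$$
V=\{v\in\mathbb Z^m:\|v\|\le D\},\qquad K_\varepsilon(z)=\operatorname{cone}\{v\in V:\ v^\top z\le\varepsilon\}.
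$$

Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $V$. For a subspace $S$ spanned by integer vectors, $\det S$ is the covolume of the lattice $S\cap\mathbb Z^m$ in $S$, with $\det\{0\}=1$. Its square is a positive integer. For $w\in\mathbb Z^m\setminus S$, the sublattice $(S\cap\mathbb Z^m)+\mathbb Zw$ shows that

$$
1\le\det(S+\mathbb Rw)\le \operatorname{dist}(w,S)\det S. \tag{3}
$$

By induction, $\det S\le D^{\dim S}$ for $S\in\mathcal S$.

Section 2 develops the duality tools and Section 3 states the method. Section 4 contains the convergence proofs, Section 5 the lower bounds, and Section 6 concluding remarks.

## 2 Approximate Lagrangian Duality

For $\lambda\ge0$ let $\phi(\lambda)=\min_{x\in\mathcal X}\{c^\top x+\lambda^\top(Ax-b)\}$, and put $\phi=-\infty$ elsewhere. By linear programming duality, $\phi$ attains its maximum on a nonempty closed convex set $\Lambda^*$, and the maximum equals

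$$
f^{\rm LR}=\min\{c^\top x:\ Ax\le b,\ x\in\operatorname{conv}\mathcal X\}\le f^{\rm IP}. \tag{4}
$$

**Definition 2.1.** For $\lambda\ge0$ and $\varepsilon\ge0$, let $\mathcal R_\varepsilon(\lambda)$ be the set of residuals $r=Ax+s-b$ for which $x\in\mathcal X$, $s\ge0$, $\lambda^\top s=0$, and

$$
(c_j+A_j^\top\lambda)^\top(x_j-z_j)\le\varepsilon\qquad\text{for all }j\text{ and all }z_j\in\mathcal X_j. \tag{5}
$$

The superdifferential of $\phi$ is $\partial\phi(\lambda)=\operatorname{conv}\mathcal R_0(\lambda)$. Any feasible point of (1) shows that

$$
0\in\mathcal R_\gamma(0). \tag{6}
$$

The first lemma is Everett's argument [14].

**Lemma 2.1.** *If $x,s,r$ are as in Definition 2.1, then $Ax\le b+r$ and $c^\top x\le f^{\rm IP}(b+r)+p\varepsilon$.*

*Proof.* The first claim holds because $s\ge0$. Let $z\in\mathcal X$ satisfy $Az\le b+r=Ax+s$. Then $\lambda^\top Az\le\lambda^\top Ax$, so summing (5) over $j$ gives $c^\top x\le c^\top z+p\varepsilon$. ∎

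The next lemma compares two residuals. Its first conclusion does not involve $p$.

**Lemma 2.2.** *If $r\in\operatorname{conv}\mathcal R_\varepsilon(\lambda)$ and $r'\in\operatorname{conv}\mathcal R_{\varepsilon'}(\lambda')$, then*

$$
r-r'\in K_{\varepsilon+\varepsilon'}(\lambda-\lambda'),\qquad (r-r')^\top(\lambda-\lambda')\le p(\varepsilon+\varepsilon').
$$

*Proof.* Both conclusions are preserved by convex combinations. We may therefore assume that $r$ and $r'$ come from pairs $(x,s)$ and $(x',s')$. Then

$$
r-r'=\sum_jv_j+\sum_i(s_i-s_i')e_i,\qquad v_j=A_j(x_j-x_j')\in V.
$$

Adding the two instances of (5) gives $v_j^\top(\lambda-\lambda')\le\varepsilon+\varepsilon'$. Moreover $\pm e_i\in V$ and $(s_i-s_i')(\lambda_i-\lambda_i')=-s_i\lambda_i'-s_i'\lambda_i\le0$. Both claims follow. ∎

An exact ALM step for the convex problem (4) maps $\lambda$ to

$$
P_\rho(\lambda)=\arg\max_\mu\Big\{\phi(\mu)-\tfrac1{2\rho}\|\mu-\lambda\|^2\Big\}.
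$$

The point $\mu=P_\rho(\lambda)$ is characterized by $(\mu-\lambda)/\rho\in\partial\phi(\mu)$. We need the following explicit form of finite termination [18].

**Lemma 2.3.** *With $\sigma=D^{1-m}$, we have $\operatorname{dist}(P_\rho(\lambda),\Lambda^*)\le(\operatorname{dist}(\lambda,\Lambda^*)-\rho\sigma)_+$.*

*Proof.* For $\nu\ge0$, the polyhedron $\partial\phi(\nu)$ is a Minkowski sum. Its summands are the point $-b$, a cone generated by unit vectors, and $p$ integral polytopes of diameter at most $D$. Each face is a sum of faces of the summands, so its affine hull is $w+S$ with $w\in\mathbb Z^m$ and $S\in\mathcal S$.

The point of least norm in $\partial\phi(\nu)$ lies in the relative interior of a face, so its norm is $\operatorname{dist}(w,S)$ for that face. If this is nonzero, then $\dim S\le m-1$, and the norm is at least $\sigma$ by (3). Hence a supergradient of norm less than $\sigma$ forces $\nu\in\Lambda^*$.

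Given $\mu\ge0$ and $0<\sigma'<\sigma$, let $\nu$ maximize $\phi(\nu)-\sigma'\|\nu-\mu\|$. A maximizer exists because $\phi$ is bounded above. It has a supergradient of norm at most $\sigma'$, so $\nu\in\Lambda^*$. Comparing $\nu$ with $\mu$ and letting $\sigma'\uparrow\sigma$ gives

$$
f^{\rm LR}-\phi(\mu)\ge\sigma\operatorname{dist}(\mu,\Lambda^*).
$$

Now suppose that $\mu=P_\rho(\lambda)\notin\Lambda^*$. Let $\mu^*$ be its projection onto $\Lambda^*$, and let $u$ be the unit vector along $\mu-\mu^*$. By the last inequality, the supergradient $g=(\mu-\lambda)/\rho$ satisfies $u^\top g\le-\sigma$. Since $\Lambda^*$ lies in the halfspace $u^\top(\cdot-\mu^*)\le0$,

$$
\operatorname{dist}(\lambda,\Lambda^*)\ge u^\top(\lambda-\mu^*)\ge\|\mu-\mu^*\|+\rho\sigma. \qquad∎
$$

## 3 Augmented Lagrangian Method

We use the classical AL function, which up to a constant is

$$
\hat L(x,\lambda,\rho)=c^\top x+\tfrac\rho2\|(Ax-b+\lambda/\rho)_+\|^2 .
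$$

### 3.1 A BCD method for the subproblem

As functions of $x$, both $L$ and $\hat L$ have the form

$$
f(x)=\ell^\top x+\tfrac\rho2\|(Ax-b')_+\|^2+\text{const},\qquad \ell\in\mathbb R^n,\ b'\in\mathbb R^m. \tag{7}
$$

A *sweep* updates the blocks $1,\dots,p$ in turn by one of the two rules of [1].

- **Classical:** minimize $f$ over $x_j\in\mathcal X_j$, keeping $x_j$ if it is already a minimizer.
- **Proximal linear:** replace $x_j$ by a minimizer of $\nabla_jf(x)^\top z+\frac1{2\tau}\|z-x_j\|^2$ over $z\in\mathcal X_j$.

BCD stops after a sweep that changes nothing. Its output is called *blockwise optimal* under the first rule and *$\tau$-stationary* under the second.

The proximal linear update is a linear minimization over $\mathcal X_j$, since $\|z\|^2=\mathbf 1^\top z$. So is the classical update when $A_j\mathcal X_j\subseteq\{0,1\}^m$, since every function of a binary quantity is affine. Thus the linearization used in [1] is also available for $\hat L$.

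Fix $a\ge\max_j\|A_j\|$, and take $\tau=1/(2\rho a^2)$ in the proximal linear rule. Define

$$
E=\begin{cases}D^2/2&\text{(classical)},\\ a^2\max_jn_j&\text{(proximal linear)},\end{cases}
\qquad\qquad M=mED^{m-1}.
$$

**Algorithm 1 (ALM with decreasing penalty).** Choose any $x^0\in\mathcal X$ and an integer $T\ge1$. Set $\lambda^0=0$, and $\rho_k=2^{-\lceil k/T\rceil}\gamma/E$ for $k\ge0$. For $k=1,2,\dots$:

1. Run BCD on $\hat L(\cdot,\lambda^{k-1},\rho_k)$ from $x^{k-1}$, and call the output $x^k$.
2. Set $\lambda^k=(\lambda^{k-1}+\rho_k(Ax^k-b))_+$ and $r^k=(\lambda^k-\lambda^{k-1})/\rho_k$.

The analysis of the outer loop uses only the following property of BCD.

**Lemma 3.1.** *For $k\ge1$ we have $r^k\in\mathcal R_{\rho_kE}(\lambda^k)$, with $x=x^k$ in Definition 2.1.*

*Proof.* Let $w=Ax^k-b+\lambda^{k-1}/\rho_k$ and $s=(-w)_+$. Then $\lambda^k=\rho_kw_+$, so $s^\top\lambda^k=0$ and $Ax^k+s-b=r^k$.

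The gradient of the subproblem at $x^k$ is $c+A^\top\lambda^k$. For $z_j\in\mathcal X_j$, put $\eta=(c_j+A_j^\top\lambda^k)^\top(x_j^k-z_j)$. The function $\frac12\|(\cdot)_+\|^2$ has a 1-Lipschitz gradient, so blockwise optimality gives $\eta\le\frac{\rho_k}2\|A_j(z_j-x_j^k)\|^2$. Likewise, $\tau$-stationarity gives $\eta\le\frac1{2\tau}\|z_j-x_j^k\|^2$. In each case $\eta\le\rho_kE$. ∎

### 3.2 Finding an optimal solution by packing

As in [1], the last step selects one candidate per block from a pool. Given an iterate $x$, put

$$
N=\big(m(3M+1)+1\big)(2mD+1)^m .
$$

**Algorithm 2 (packing step).**

1. For each $j$ and each $y\in\mathbb Z^m$ with $\|y-A_jx_j\|_\infty\le D$, minimize $c_j^\top z+2\gamma\|(A_jz-y)_+\|^2$ over $z\in\mathcal X_j$. The pool of block $j$ consists of $x_j$ and one minimizer for each $y$.
2. Return a cheapest selection $z$ from the pools such that $Az\le b$ and every partial sum $\sum_{l\le j}A_l(z_l-x_l)$ lies in $[-ND,ND]^m$.

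Step 1 solves at most $p(2D+1)^m$ block subproblems of the classical type. Step 2 is a dynamic program over the partial sums, with $O(p(2D+1)^m(2ND+1)^m)$ transitions. Both counts are linear in $p$.

## 4 Convergence Analysis

### 4.1 Convergence of BCD

We combine a descent estimate with a bound on the remaining gap, as is usual for convex BCD [22]. Because the variables are binary, the gap after one sweep no longer depends on the linear term.

**Theorem 4.1.** *Let $f$ have the form (7). Suppose that $\tau\rho\max_j\|A_j\|^2\le1-\delta$ with $0<\delta<1$, and put $\omega=\max\{1,\tau\rho\|A\|^2\}\le p$. From any starting point in $\mathcal X$, at most*

$$
(10+2\log_2\omega)\,n/\delta
$$

*proximal linear sweeps change the iterate. In particular, this number is at most $20n$ if $\tau<1/(2\rho\|A\|^2)$.*

*Proof.* Let sweep $t\ge0$ take $x^t$ to $x^{t+1}$, and let $g_j$ be the gradient it uses for block $j$. Put $\Delta_j=x_j^{t+1}-x_j^t$, and let $d_t=\sum_j\|\Delta_j\|^2$ be the number of changed variables. Let $z$ minimize $f$ over $\mathcal X$, and set

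$$
u_t=\frac\tau n\big(f(x^t)-f(z)\big)-\frac12\ \ge-\frac12 .
$$

Comparing the update with $x_j^t$ gives $g_j^\top\Delta_j\le-\|\Delta_j\|^2/(2\tau)$. The update changes $f$ by at most $g_j^\top\Delta_j+\frac\rho2\|A_j\Delta_j\|^2$. Hence

$$
u_t-u_{t+1}\ge\delta d_t/(2n). \tag{8}
$$

Comparing the update with $z_j$ gives $g_j^\top(x_j^{t+1}-z_j)\le n_j/(2\tau)$. Since $\|\Delta_l\|\le\|\Delta_l\|^2$, we also have

$$
\tau\|\nabla_jf(x^{t+1})-g_j\|\le\tau\rho\|A_j\|\,\Big\|\sum_{l\ge j}A_l\Delta_l\Big\|\le\min\{d_t,\sqrt{\omega d_t}\}.
$$

By convexity, $f(x^{t+1})-f(z)\le\nabla f(x^{t+1})^\top(x^{t+1}-z)$. Together with $\sum_j\|x_j^{t+1}-z_j\|\le n$, these estimates give

$$
u_{t+1}\le\min\{d_t,\sqrt{\omega d_t}\}\le n. \tag{9}
$$

Group the sweeps with $d_t\ge1$ by the value of $u_{t+1}$. If $u_{t+1}\in(2^i,2^{i+1}]$ with $i\ge0$, then $d_t\ge\max\{2^i,4^i/\omega\}$ by (9). By (8), this group has at most $1+\frac{2n}\delta\min\{1,\omega2^{-i}\}$ members. There are at most $\lceil\log_2n\rceil$ such groups. Similarly, at most $1+3n/\delta$ of the sweeps have $u_{t+1}\in[-\frac12,1]$.

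Summing these counts proves the bound, because $\sum_{i\ge0}\min\{1,\omega2^{-i}\}\le3+\log_2\omega$ and $1+\lceil\log_2n\rceil\le n$. For the last claim take $\delta=\frac12$ and $\omega=1$. ∎

### 4.2 Convergence of ALM

The following lemma is the key to the analysis. It places no restriction on the lengths of the steps.

**Lemma 4.1.** *Let $\varepsilon\ge0$, $z^0=0$, and $z^k-z^{k-1}\in K_\varepsilon(z^k)$ for all $k\ge1$. Then $\|z^k\|\le m\varepsilon D^{m-1}$ for all $k$.*

*Proof.* Fix $\varepsilon'>\varepsilon$. For $S\in\mathcal S$ of dimension $i$, define

$$
R(S)=\frac{i\,\varepsilon'D^{i-1}}{\det S},\qquad\text{and let}\qquad \Psi(z)=\max_{S\in\mathcal S}\big\{\operatorname{dist}(z,S)^2+R(S)^2\big\}.
$$

The choice $S=\{0\}$ gives $\Psi(z)\ge\|z\|^2$. Also $\Psi(0)\le(m\varepsilon'D^{m-1})^2$. It therefore suffices to prove $\Psi(z^k)\le\Psi(z^{k-1})$ and let $\varepsilon'\downarrow\varepsilon$.

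Let $S$, of dimension $i$, attain the maximum at $z=z^k$. Write $R=R(S)$, let $\Pi$ be the orthogonal projection onto $S$, and put $u=z-\Pi z$. Comparing $S$ with $\{0\}$ gives $\|\Pi z\|\le R$. We claim that

$$
v\in V,\quad v^\top z\le\varepsilon\quad\Longrightarrow\quad v^\top u\le0. \tag{10}
$$

Suppose that $v\in V$ and $v^\top u>0$. Then $v\notin S$. Put $S'=S+\mathbb Rv\in\mathcal S$ and $h=\operatorname{dist}(v,S)$. By (3) and $\det S\le D^i$,

$$
hR(S')\ge\frac{(i+1)\varepsilon'D^i}{\det S}\ge DR+\varepsilon' .
$$

We have $\operatorname{dist}(z,S')^2=\|u\|^2-(v^\top u)^2/h^2$. Comparing $S$ with $S'$ therefore gives

$$
(v^\top u)^2\ge h^2\big(R(S')^2-R^2\big)\ge(DR+\varepsilon')^2-h^2R^2\ge\big(\|\Pi v\|R+\varepsilon'\big)^2,
$$

where the last step uses $\|\Pi v\|^2+h^2\le D^2$. Thus $v^\top z\ge v^\top u-\|\Pi v\|R\ge\varepsilon'>\varepsilon$. This proves (10).

By (10) and the hypothesis, $u^\top(z^k-z^{k-1})\le0$. The convex function $\operatorname{dist}(\cdot,S)^2$ has gradient $2u$ at $z^k$. Hence

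$$
\Psi(z^{k-1})\ge\operatorname{dist}(z^{k-1},S)^2+R^2\ge\|u\|^2+2u^\top(z^{k-1}-z^k)+R^2\ge\Psi(z^k).\qquad∎
$$

The usual analysis of an inexact proximal point method adds up the errors of successive iterations [17], and here the available bound on each error grows with $p$. Lemma 4.1 avoids both losses.

**Theorem 4.2.** *In Algorithm 1, fix $k_0\ge0$. Let $\mu^{k_0}=\lambda^{k_0}$, and let $\mu^k=P_{\rho_k}(\mu^{k-1})$ for $k>k_0$ be the multipliers of the exact ALM for (4). Then*

$$
\|\lambda^k-\mu^k\|\le M\rho_{k_0+1}\qquad\text{for all }k\ge k_0 .
$$

*Proof.* Put $z^k=\lambda^k-\mu^k$ and $g^k=(\mu^k-\mu^{k-1})/\rho_k\in\operatorname{conv}\mathcal R_0(\mu^k)$. For $k>k_0$, Lemmas 3.1 and 2.2 give

$$
z^k-z^{k-1}=\rho_k(r^k-g^k)\in K_{\rho_kE}(z^k)\subseteq K_{\rho_{k_0+1}E}(z^k).
$$

Since $z^{k_0}=0$, Lemma 4.1 applies. ∎

We can now state the main theorem. It assumes nothing about the global quality of the BCD solutions.

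**Theorem 4.3 (Convergence of the ALM).** *Run Algorithm 1 with either BCD update.*

*(i) For every $T\ge1$ and every $k\ge1$,*

$$
Ax^k\le b+r^k,\qquad c^\top x^k-f^{\rm IP}(b+r^k)\le2^{-\lceil k/T\rceil}p\gamma,\qquad \|r^k\|\le\min\{3M,\sqrt{6kpE}\}.
$$

*If $c$ is integral and $2^{\lceil k/T\rceil}>p\gamma$, then $x^k$ is a global optimum for the right-hand side $b+r^k$.*

*(ii) If $T\ge2MD^{m-1}$, then $\lambda^k$ converges linearly to a point of $\Lambda^*$, and for all $k$,*

$$
\operatorname{dist}(\lambda^k,\Lambda^*)\le3M\rho_k,\qquad d(\lambda^k,\rho_k)\ge\phi(\lambda^k)\ge f^{\rm LR}-3GM\rho_k .
$$

*(iii) Suppose in addition that $c$ lies outside a certain finite union of hyperplanes, determined by $A$ and $\mathcal X$. Then for all large $k$,*

$$
\|(Ax^k-b)_+\|\le mD,\qquad c^\top x^k\le f^{\rm IP}+m\gamma .
$$

*Proof.* (i) The first two inequalities follow from Lemmas 3.1 and 2.1. For integral $c$, a gap smaller than 1 is zero.

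Put $r^0=0$. By (6), $r^0\in\mathcal R_{\rho_0E}(\lambda^0)$. We have $\lambda^k-\lambda^{k-1}=\rho_kr^k$ and $\rho_k+\rho_{k-1}\le3\rho_k$. Applying Lemma 2.2 to $r^k$ and $r^{k-1}$ therefore gives

$$
r^k-r^{k-1}\in K_{3E}(r^k),\qquad (r^k-r^{k-1})^\top r^k\le3pE .
$$

The first relation and Lemma 4.1 give $\|r^k\|\le3M$. The second gives $\|r^k\|^2\le\|r^{k-1}\|^2+6pE$, and so $\|r^k\|^2\le 6kpE$.

(ii) We show by induction on $l$ that

$$
\operatorname{dist}(\lambda^{lT},\Lambda^*)\le M\rho_{lT}. \tag{11}
$$

For $l=0$, consider the sequence $\nu^0=0$, $\nu^k=P_1(\nu^{k-1})$. By (6) and Lemma 2.2, $\nu^k-\nu^{k-1}\in K_\gamma(\nu^k)$. Lemma 4.1 gives $\|\nu^k\|\le m\gamma D^{m-1}=M\rho_0$. By Lemma 2.3, some $\nu^k$ lies in $\Lambda^*$. This proves (11) for $l=0$.

Assume (11) for $l$. The next $T$ iterations all use the penalty $\rho=\rho_{lT}/2$. Start the sequence $\mu^k$ of Theorem 4.2 at $k_0=lT$. Its initial distance to $\Lambda^*$ is at most $2M\rho$. By Lemma 2.3, this distance never increases, and it is zero after $T$ steps because $T\sigma\ge2M$. Since $\|\lambda^k-\mu^k\|\le M\rho$, we obtain (11) for $l+1$, as well as $\operatorname{dist}(\lambda^k,\Lambda^*)\le3M\rho_k$ at the intermediate iterations.

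The function $\phi$ is $G$-Lipschitz on $\mathbb R^m_+$, and $d\ge\phi$. This gives the bound on the dual values. Finally, $\|\lambda^k-\lambda^{k-1}\|\le3M\rho_k$ by (i). Hence $\lambda^k$ converges linearly to a limit $\lambda^\infty$, which lies in $\Lambda^*$.

(iii) The sets $\mathcal X_j$ are finite, $\lambda^k\to\lambda^\infty$ and $\rho_k\to0$. So for large $k$, Lemma 3.1 shows that each $x_j^k$ minimizes $(c_j+A_j^\top\lambda^\infty)^\top z$ over $\mathcal X_j$.

Suppose that this minimizer is not unique in $m+1$ blocks. In each of them, let $\xi_j\ne0$ be the difference of two minimizers. Choose a nontrivial relation $\sum_j\beta_jA_j\xi_j=0$, depending only on $A$ and the $\xi_j$. Then $\sum_j\beta_jc_j^\top\xi_j=0$. This is one of finitely many nontrivial linear equations in $c$, and we exclude their solution sets.

An optimal solution $\bar x$ of (4) minimizes the same linear functions over the sets $\operatorname{conv}\mathcal X_j$. Hence $x^k$ and $\bar x$ differ in at most $m$ blocks. Since $A\bar x\le b$ and $c^\top\bar x\le f^{\rm IP}$, both bounds follow. ∎

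**Remark.** (a) Take $T=1$, integral $c$ and the proximal linear update. By Theorems 4.1 and 4.3, a global optimum for $b+r^k$ is reached after $O(pn\log(2p)\log(2p\gamma))$ linear minimizations over single blocks. When these are polynomially solvable, so is the whole computation. Some perturbation of $b$ is therefore unavoidable unless P = NP.

(b) The sign of the perturbation can be chosen. Let $F=\lceil3M\rceil$, and take $c$ and $k$ as in the last sentence of (i). Running Algorithm 1 with $b+F\mathbf 1$ gives $c^\top x^k\le f^{\rm IP}$ and $Ax^k\le b+2F\mathbf 1$. If the right-hand side $b-2F\mathbf 1$ is feasible, running it with $b-F\mathbf 1$ gives $Ax^k\le b$ and $c^\top x^k\le f^{\rm IP}(b-2F\mathbf 1)$.

(c) Part (iii) is accuracy of Shapley–Folkman type [8], [9], attained here by the iterates themselves without averaging or rounding.

### 4.3 Exact solutions

The packing step removes the perturbation. The proof follows [12], [13] and uses the Steinitz lemma [23]: vectors in $\mathbb R^m$ that sum to zero and have $\ell_\infty$-norm at most $D$ can be ordered so that every partial sum has $\ell_\infty$-norm at most $mD$.

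**Theorem 4.4.** *Let $c$ be integral and $2^{\lceil k/T\rceil}>p\gamma$. Then Algorithm 2, applied to $x=x^k$, returns a global optimum of (1).*

*Proof.* By Theorem 4.3(i), $x$ is optimal for $\bar b=\lfloor b+r^k\rfloor$, and $\|\bar b-b\|_1\le m(3M+1)$. Choose an optimum $x^*$ of (1) that differs from $x$ in as few blocks as possible. With $s=\bar b-Ax$ and $s^*=b-Ax^*$,

$$
\sum_{j:\,x_j^*\ne x_j}A_j(x_j^*-x_j)+(s^*-s)+(\bar b-b)=0 .
$$

Split the last two terms into signed unit vectors without cancellation, and order all the vectors by the Steinitz lemma. The unit vectors from $\bar b-b$ cut the sequence into at most $m(3M+1)+1$ runs.

Suppose that one run contains more than $(2mD+1)^m$ block vectors. Then two partial sums ending at block vectors of this run coincide. This gives a nonempty set $J$ of differing blocks and a vector $e$, lying coordinatewise between $0$ and $s^*-s$, with $\sum_{j\in J}A_j(x_j^*-x_j)+e=0$.

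Exchange the blocks in $J$ between $x$ and $x^*$. The new points have slacks $s+e\ge0$ and $s^*-e\ge0$ for $\bar b$ and $b$, respectively, and their total cost is unchanged. Both are therefore optimal, which contradicts the choice of $x^*$. Thus $x^*$ differs from $x$ in at most $N$ blocks.

In each such block, consider the pool element computed for $y=A_jx_j^*$. Any violation of $A_jz\le y$ incurs a penalty of at least $2\gamma$. So this element satisfies $A_jz\le y$ and costs no more than $x_j^*$. Substituting these elements into $x^*$ gives an optimum of (1) that is admissible in Step 2. ∎

Finally we return to iteration (2) and the assumption made in [1].

**Theorem 4.5.** *In (2), let $\lambda^0\ge0$ and $\rho^0>0$. Suppose that each $x^{k+1}$ minimizes $L(\cdot,\lambda^k,\rho^k)$ over $\mathcal X$ and that $0<\underline\alpha\le\alpha^k\le\bar\alpha$. Put*

$$
\Gamma=f^{\rm IP}-\min_{x\in\mathcal X}c^\top x,\qquad B=2\|\lambda^0\|+8\Gamma+\bar\alpha(4G^2+1).
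$$

*Then for some $k\le m+\big(\|\lambda^0\|_1+(2G+1)B\big)/\underline\alpha$, the point $x^{k+1}$ is optimal for (1) and $d(\lambda^k,\rho^k)=f^{\rm IP}$.*

*Proof.* Call step $k$ *terminal* if $w^k\le0$ and $(\lambda^k)^\top w^k=0$. At such a step, weak duality gives $f^{\rm IP}\le c^\top x^{k+1}=d(\lambda^k,\rho^k)\le f^{\rm IP}$. We count the steps before the first terminal one.

Call step $k$ *infeasible* if $w^k\not\le0$, and let $S_k$ be the sum of the step sizes of the infeasible steps before $k$. An infeasible step has $\|w_+^k\|\ge1$, so $\rho^k\ge S_k/2$ for all $k$. At an infeasible step, weak duality gives $(\lambda^k)^\top w^k\le\Gamma-\rho^k/2$, and hence

$$
\|\lambda^{k+1}\|^2\le\|\lambda^k\|^2+\alpha^k\big(2\Gamma+\bar\alpha G^2-S_k/2\big).
$$

The other steps do not increase $\|\lambda^k\|$. The sum of $\alpha^lS_l$ over infeasible steps $l<k$ is at least $(S_k^2-\bar\alpha S_k)/2$. Summation therefore yields

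$$
S_k^2\le4\|\lambda^0\|^2+(8\Gamma+4\bar\alpha G^2+\bar\alpha)S_k .
$$

Thus $S_k\le B$, and there are at most $B/\underline\alpha$ infeasible steps.

Now consider the nonnegative integer $\sum_i\lceil\lambda_i^k/\underline\alpha\rceil$. It is initially at most $m+\|\lambda^0\|_1/\underline\alpha$, and an infeasible step raises it by at most $2G\alpha^k/\underline\alpha$. Every other nonterminal step has $w^k\le0$, with $\lambda_i^k>0$ and $w_i^k\le-1$ for some $i$. Such a step lowers the sum by at least 1. Adding the counts for the two kinds of step proves the bound. ∎

The step sizes of [1, Theorem 4.3] are $\alpha^k=\beta/\|(w^k,\frac12\|w_+^k\|^2)\|$, with $\beta$ proportional to $K^{-1/2}$. Before termination they lie in $[\beta/(2G^2),\beta]$. Theorem 4.5 then gives termination within $O(\sqrt K)$ steps, so the gap after $K$ steps is zero for all large $K$.

## 5 Examples

**Example 5.1 (the assumption in [1] cannot simply be dropped).** Take $p=2q$ blocks, each a single binary variable, and the constraint $\sum_jx_j\le q$. The first $q$ variables have cost $-1$ and the others have cost $-2$.

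Start the method of [1] at $x=0$, $\lambda^0=0$ and $\rho^0>4$. Classical BCD switches on the first $q$ variables and stops. Then $w^0=0$, so (2) changes nothing, and the error is $p/2$. On the same instance, Algorithm 1 has $D=1$ and $M=\frac12$. With $T=1$ and $\gamma=2$, it finds an exact optimum for a capacity within $\frac32$ of $q$ in $O(\log p)$ iterations.

**Example 5.2 (Theorem 4.3(i) is nearly sharp).** Let $m\ge2$ and let $q\ge4$ be even. Put

$$
v_i=qe_i-e_{i+1}\ \ (i<m),\qquad v_m=v_1+e_1,\qquad r=\tfrac{q^2}2(1,q,\dots,q^{m-1})^\top .
$$

Then $v_i^\top r=0$ for $i<m$, and $v_m^\top r=q^2/2$. The $v_i$ form a basis of $\mathbb Z^m$, so $r=\sum_i\alpha_iv_i$ with integers $\alpha_i$.

For each $i$, create $|\alpha_i|$ single-variable blocks with column $A_j=-\operatorname{sign}(\alpha_i)v_i$. Set $c_j=-r^\top A_j$ and $b=-r$. The all-ones vector is feasible. We may take $D^2=(q+1)^2+1$ and $\gamma=E=D^2/2$, so that $\rho_0=1$.

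Run Algorithm 1 with the classical update, $T=1$ and $x^0=0$. We claim that $x^k=0$ and $\lambda^k=(1-\rho_k)r$ for all $k$. By induction, the argument of the positive part in $\hat L$ at $x=0$ is $(2^k-1)r$, whose entries are at least $q+1$. Switching on variable $j$ therefore changes $\hat L$ by exactly

$$
c_j+(1-\rho_k)r^\top A_j+\tfrac{\rho_k}2\|A_j\|^2=\rho_k\big(\tfrac12\|A_j\|^2-r^\top A_j\big)>0 .
$$

This proves the claim. Hence $Ax^k-b=r$ for every $k$, and $\|r\|\ge\frac12(D-2)^{m+1}$. The upper bound is $\frac32mD^{m+1}$.

To count the blocks, note that $\alpha_m=2\|r\|^2/q^2\ge\|r\|_1$. Write $r-\alpha_me_1=\sum_{i<m}\beta_iv_i$, so that $\beta_1=\alpha_1+\alpha_m$ and $\beta_i=\alpha_i$ for $1<i<m$. Then $(q-1)\|\beta\|_1\le\|r-\alpha_me_1\|_1\le2\alpha_m$, and so $p\le\|\beta\|_1+2\alpha_m\le3\alpha_m$. Hence also $\|r\|\ge(D-2)\sqrt{p/6}$, against the upper bound $D\sqrt{3kp}$.

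**Example 5.3 (sharpness of Theorem 4.1).** Take single-variable blocks, $\tau\rho\le\frac12$, and

$$
f(x)=\ell^\top x+\tfrac\rho2\sum_{j<n}(x_{j+1}-x_j)_+^2,\qquad \ell_j=\tfrac\rho2-\tfrac1{2\tau}\ \ (j<n),\qquad \ell_n=-\tfrac1\tau .
$$

Start from $x=0$. The first sweep switches on only $x_n$. A variable $x_j$ with $j<n$ switches on exactly when it finds $x_{j+1}=1$, and no variable switches off. So exactly $n$ sweeps change the iterate, and the order $n$ is optimal in the step size range of [1].

The limit on the step size is sharp as well. For $n=1$, $f(x)=-\frac\rho2x+\frac\rho2x_+^2$ and $\tau\rho>1$, the iterates alternate between 0 and 1 forever.

## 6 Conclusion

An ALM for block-structured integer programs does not need global solutions of its subproblems. With a decreasing penalty, the points returned by BCD give linear convergence up to a perturbation of the right-hand side that is independent of the number of blocks, and one packing step removes this perturbation.

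For the fastest schedule, the exponential dependence on $m$ is unavoidable by Example 5.2. The guarantees are therefore most informative when many blocks share few constraints. It remains open whether a schedule with $T$ polynomial in $m$ and $D$ can achieve a perturbation polynomial in $m$ and $D$.
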